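\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,hyperref,indentfirst}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\ket}[1]{|#1\rangle}

\title{A quantum algorithm for learning hypermatchings and read-once formulas of bounded depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hypergraph on $n$ vertices is hidden behind an oracle that reports whether a given set of vertices contains an edge.
Ferber and Hardiman showed that if these OR queries can be made in superposition, then $\tilde O(\sqrt m)$ of them identify a matching with $m$ edges.
Their method depends on every edge having two ends, and we ask whether the speedup depends on this as well.

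It does not.
We give a quantum algorithm that learns any family of pairwise disjoint edges, of unknown and arbitrary sizes, in $\tilde O(\sqrt n)$ queries.
Even when the edges partition the vertices into parts of a known size $2\le r\le n/2$, quantum algorithms need $\Omega(\sqrt n)$ queries and classical algorithms need $\Omega(n)$.

The oracle of such a hypergraph computes a monotone read-once formula of depth two.
More generally, we learn every monotone read-once formula of any fixed depth in $\tilde O(\sqrt n)$ queries, which is optimal up to logarithmic factors.
Some restriction on the depth is necessary, since depth $D$ requires $\Omega(\sqrt{nD})$ queries.
\end{abstract}

\section{Introduction}

The OR function has two well-known quantum speedups.
Grover's algorithm \cite{Grover} \emph{evaluates} the OR of $n$ hidden bits in $O(\sqrt n)$ queries.
Belovs' algorithm for group testing \cite{Belovs} \emph{learns} a hidden OR of at most $n$ variables in $O(\sqrt n)$ queries, where each query now asks for the value of the function on an input of our choice.
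The first result extends to every formula of AND and OR gates in which each variable appears once \cite{Reichardt}.
In this paper we extend the second to such formulas of any fixed depth.

We arrive at this problem through graph learning.
An \emph{OR query} to a hidden graph or hypergraph on $n$ vertices submits a set of vertices and is told whether the set contains an edge.
Classically, $O(m\log n)$ queries suffice for a graph with $m$ edges \cite{ACgraph}, while hypergraphs can require a number of queries exponential in the edge size \cite{AChyper}.
An important exception is the class of \emph{hypermatchings}, whose edges are nonempty and pairwise disjoint but may have any sizes.
Extending work of Alon et al.\ \cite{Alon} on matchings, Balkanski, Hanguir and Wang \cite{BHW} learn a hypermatching with $O(n\log^5n)$ queries in $O(\log^3 n)$ rounds.
A classical algorithm cannot use fewer than $\Omega(n)$ queries, since there are exponentially many hypermatchings.

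Quantum OR queries to a graph were studied by Montanaro and Shao \cite{MS}, who learn a star with $m$ edges in $O(\sqrt m)$ queries and a matching in $\tilde O(m^{3/4})$ queries.
Here and below, $\tilde O$ hides a power of $\log n$.
Ferber and Hardiman then found the correct exponent for matchings.

\begin{theorem}[\cite{FH} Theorems 1.2 and 1.3]\label{thm: FH}
A matching with $n$ vertices and $m$ edges can be learned, with probability $1-o(1)$, from $O(\sqrt m\log m\log^{11/2}n)$ quantum OR queries.
For a graph with $m$ edges and maximum degree $d$, $\tilde O(d\sqrt m)$ queries suffice.
\end{theorem}

Thus disjoint edges of size one (group testing) and disjoint edges of size two can both be learned with about the square root of the number of vertices that they cover.
Is this true for edges of every size?
The proof of Theorem \ref{thm: FH} does not say.
It fixes an independent set containing one end of each of many edges and finds the other ends by group testing.
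With large edges one would need an independent set containing all but one vertex of each edge, and group testing would then reveal only that one vertex.
We are not aware of earlier work on this question.

Our first theorem answers it.
Throughout, \emph{with high probability} means with probability at least $1-n^{-c}$, where $c$ is any constant fixed in advance and affects only the implied constants.

\begin{theorem}\label{thm: matching}
Let $M$ be a hypermatching on $n$ vertices whose unknown edges cover at most $s$ vertices.
A quantum algorithm identifies $M$ with high probability using
\[
O\left(\sqrt s\log^{10}n\right)=\tilde O(\sqrt s)
\]
OR queries.
\end{theorem}

For hypergraphs, one cannot go on from matchings to bounded degree.
Take $n/2$ known disjoint pairs and one hidden edge containing a vertex from each pair (see \cite{Angluin,AChyper}).
The maximum degree is two, but finding the hidden edge is an unstructured search among $2^{n/2}$ candidates, which takes $\Omega(2^{n/4})$ quantum queries \cite{BBBV}.

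Depth turns out to be a better parameter.
The oracle of a hypermatching is an OR of ANDs in which no variable is repeated, that is, a monotone read-once formula of depth two.
Any monotone function is the oracle of the hypergraph of its minimal true sets, so OR queries are the same as membership queries to a monotone function.
Angluin, Hellerstein and Karpinski \cite{AHK} learn monotone read-once formulas with $O(n^2)$ classical queries.
Our main result is the following.

\begin{theorem}\label{thm: depth}
Fix $D\ge1$.
Let $f$ be an unknown monotone read-once formula of depth at most $D$ that uses at most $s$ out of $n$ variables.
A quantum algorithm identifies $f$ with high probability using
\[
O\left(\sqrt s\log^{6D+8}n\right)=\tilde O(\sqrt s)
\]
queries.
\end{theorem}

The shape of the formula is not known to the algorithm.
The theorem also applies to some graphs of large degree, since a disjoint union of complete bipartite graphs has depth at most three.
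If there are $\sqrt n$ balanced components on $\sqrt n$ vertices each, it gives $\tilde O(\sqrt n)$ queries, where Theorem \ref{thm: FH} gives $\tilde O(n^{5/4})$.

Both theorems are optimal up to logarithmic factors, because they contain group testing \cite{AM}.
We show in addition that large edges are not easier, and that the depth cannot be left unrestricted.

\begin{theorem}\label{thm: lower}
If $r$ divides $n$ and $2\le r\le n/2$, then learning a hypermatching with $n/r$ edges of size $r$ requires $\Omega(\sqrt n)$ quantum queries.
If $4\le D\le n$, then learning a monotone read-once formula of depth at most $D$ on $n$ variables requires $\Omega(\sqrt{nD})$ quantum queries.
\end{theorem}

To see where $\sqrt n$ comes from, consider $m$ edges of size $r$.
Once we know one vertex of each edge, we can switch edges off at will, so group testing evaluates all $m$ edges on a given input in about $\sqrt m$ queries.
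A single edge can be learned in about $\sqrt r$ evaluations.
Running $m$ learners together would then cost $\sqrt{mr}=\sqrt n$.
The difficulty is that the learners share one input, and we do not know which vertices belong to which learner.

We therefore use a learner that treats all vertices alike.
It rotates every input qubit from $0$ towards $1$, while the oracle suppresses those transitions that would complete an edge.
This evolution acts independently on the unknown components.
We prove that for a read-once formula it reaches a maximal edge-free set after $O(\log n)$ measurements, and that it can be simulated with $\tilde O(\sqrt s)$ queries without coupling the components.

Constrained evolution of this kind is known as quantum Zeno dynamics \cite{FP}, and it underlies the use of the Rydberg blockade to search for independent sets in known graphs \cite{Pichler,ZGYW}.
For a single OR gate it passes, up to phases, through the conditioned product states in Belovs' solution of group testing \cite{Belovs}.
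The idea of identifying neighbors by binary or random signatures comes from \cite{MS,FH}, and edges are treated in order of size in \cite{BHW}.

\section{Notation and tools}

Let $V$ be a set of $n\ge2$ vertices, also called variables.
We identify a subset of $V$ with its indicator vector, and a query to $f$ is the unitary $\ket S\ket a\mapsto\ket S\ket{a\oplus f(S)}$.
By rounding up, we take every size bound $s$ to be a power of two with $s\le 2n$.

A \emph{formula} always means a nonconstant monotone read-once formula, and we identify it with the function it computes.
We write it so that every gate has at least two children and AND and OR gates alternate.
Its \emph{depth} is the largest number of gates on a path from the root to a leaf, $\var(f)$ is its set of variables, and $|f|=|\var(f)|$.
Let $\Sigma_D$ consist of the formulas of depth less than $D$, together with those of depth $D$ whose root is an OR.
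Define $\Pi_D$ in the same way with AND.
Fixing some variables of a formula in either class leaves a constant or a formula in the same class.
The \emph{dual} $f^*(S)=1-f(V\setminus S)$ exchanges AND with OR, and hence $\Sigma_D$ with $\Pi_D$.

A \emph{minterm} of $f$ is a minimal set $S$ with $f(S)=1$, and a \emph{maxterm} is a minimal set $T$ with $f(V\setminus T)=0$.
A maxterm of an OR is the union of one maxterm from each child, and a maxterm of an AND is a maxterm of one child.
For minterms the roles are reversed.
By induction,
\begin{equation}\label{eq: one}
\text{every minterm of a formula meets every maxterm in exactly one variable.}
\end{equation}
This property characterizes read-once functions \cite{KLNSW}, and it is also the basis of the classical algorithm in \cite{AHK}.

Besides Grover search and the Chernoff bound, we use four known results.
The first solves combinatorial group testing.

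\begin{theorem}[\cite{Belovs} Theorem 3]\label{thm: cgt}
A string of $k$ bits can be learned with probability at least $2/3$ from $O(\sqrt k)$ quantum queries, each of which returns the OR of a chosen set of its bits.
\end{theorem}

The second follows by applying the polynomial method \cite{Beals} to Reichardt's $O(\sqrt s)$-query formula evaluation algorithm \cite{Reichardt}, after reducing its error by repetition.

\begin{theorem}[\cite{Beals,Reichardt}]\label{thm: degree}
If $f$ is a formula with $|f|\le s$ and $L\ge1$, then there is a real polynomial $q$ of degree $O(L\sqrt s)$ such that $|q|\le1$ and $|q-(-1)^f|\le2^{-L}$ on the Boolean cube.
\end{theorem}

The third implements a linear combination of unitaries.

\begin{theorem}[\cite{BCCKS}]\label{thm: lcu}
Let $G$ and $U_1,\dots,U_k$ be unitaries with $\|G-\sum_j\beta_jU_j\|\le\varepsilon$ and $\sum_j|\beta_j|\le2$.
Then $G$ can be implemented with error $O(\sqrt\varepsilon)$ by a circuit that uses $\sum_j|j\rangle\langle j|\otimes U_j$ or its inverse three times.
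All other gates act only on ancillas and depend only on the $\beta_j$.
\end{theorem}

The last is the adversary bound, with an adjacency matrix as the adversary matrix.

\begin{theorem}[\cite{Ambainis,HLS}]\label{thm: adversary}
Let a set $\mathcal F$ of Boolean functions be the vertex set of a loopless $\Delta$-regular multigraph.
Suppose that whenever $f\in\mathcal F$ and $f(S)=b$, at most $\ell_b$ of the edges at $f$ lead to a function $g$ with $g(S)\ne b$.
Then identifying a member of $\mathcal F$ with probability $2/3$ requires $\Omega(\Delta/\sqrt{\ell_0\ell_1})$ quantum queries.
\end{theorem}

We now describe the evolution that drives our algorithms.
Let $f$ be a formula and let $A$ be a set with $f(A)=0$.
A variable $v\in\var(f)\setminus A$ is \emph{blocked} at $A$ if $f(A\cup\{v\})=1$.
It is \emph{free} if the function $S\mapsto f(A\cup S)$ does not depend on $v$, and it is \emph{active} if it is neither blocked nor free.
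Let $a_f(A)$ be the number of active variables, and put $\delta_f(A)=|f|-a_f(A)$.
The set $\var(f)\setminus A$ is a maxterm exactly when all of its members are blocked.

Take one qubit for each $v\in\var(f)\setminus A$, and let $\sigma_v$ flip that qubit.
Let $P$ be the projection onto the span of the $\ket S$ with $f(A\cup S)=0$, and set
\[
Q=1-P,\qquad H=\sum_v\sigma_v,\qquad K=PHP+QHQ.
\]
Starting from $\ket\emptyset$, the evolution $e^{-\ii tK}$ stays in the range of $P$.
We first show that the transitions it suppresses can have large total amplitude only when many variables are no longer active.
The weights in the proof are the usual ones from adversary bounds for read-once formulas (compare \cite{BS}).

\begin{lemma}\label{lem: leak}
Take $A=\emptyset$.
Every vector $\psi$ in the range of $P$ satisfies
\[
\|QH\psi\|^2\le\sum_{S:\,f(S)=0}\delta_f(S)|\psi(S)|^2.
\]
\end{lemma}
\begin{proof}
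Define weights $\alpha_f(v)$ recursively.
If $f$ is a variable, its weight is 1.
If $v$ lies in the child $g$ of the root, set $\alpha_f(v)=\alpha_g(v)$ when the root is an OR, and $\alpha_f(v)=\alpha_g(v)|g|/|f|$ when it is an AND.
By induction, every minterm has total weight 1.

For $f(S)=0$, let $\beta_f(S)$ be the sum of $1/\alpha_f(v)$ over the variables blocked at $S$.
We claim that $\beta_f(S)\le\delta_f(S)$.
For a single variable both sides are 1.
If the root is an OR, then all children are false at $S$ and each variable has the same status in $f$ as in its child, so both sides add over the children.
If the root is an AND with at least two false children, then no variable is blocked.
If it has exactly one false child $g$, then $f$ and $g$ have the same blocked variables and the same active variables.
Since $\delta_g(S)\le|g|$,
\[
\beta_f(S)=\frac{|f|}{|g|}\beta_g(S)\le\frac{|f|}{|g|}\delta_g(S)\le\delta_g(S)+|f|-|g|=\delta_f(S).
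\]
This proves the claim.

Now let $f(Y)=1$, and let $\pi(Y)$ be the set of $v\in Y$ with $f(Y\setminus\{v\})=0$.
This set lies in every minterm contained in $Y$, so its weight is at most 1.
By monotonicity and Cauchy--Schwarz,
\[
|(H\psi)(Y)|^2=\bigg|\sum_{v\in\pi(Y)}\psi(Y\setminus\{v\})\bigg|^2\le\sum_{v\in\pi(Y)}\frac{|\psi(Y\setminus\{v\})|^2}{\alpha_f(v)}.
\]
Summing over $Y$ gives $\|QH\psi\|^2\le\sum_S\beta_f(S)|\psi(S)|^2$, and the claim finishes the proof.
\end{proof}

\begin{lemma}\label{lem: progress}
Let $f(A)=0$.
Choose $t\in[0,1]$ uniformly at random, and obtain $S$ by measuring $e^{-\ii tK}\ket\emptyset$.
Then $f(A\cup S)=0$, each free variable lies in $S$ with probability at least $1/4$, and
\[
\E\,a_f(A\cup S)\le\frac{11}{12}\,a_f(A).
\]
\end{lemma}
\begin{proof}
The state stays in the range of $P$, which gives the first assertion.
Obtain $h$ from $f$ by setting the variables of $A$ to 1 and the blocked variables to 0.
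Then $S\mapsto f(A\cup S)$ is the OR of $h$ and the blocked variables, and $h$ depends on exactly the active variables.
The evolution therefore splits into three independent parts.
The blocked qubits stay at 0.
Each free qubit evolves by $e^{-\ii t\sigma_v}$, so it is measured to be 1 with probability $\int_0^1\sin^2t\,dt>1/4$.
The active qubits follow the evolution defined by $h$ and the empty set.
If there are no active variables we are done.
Otherwise $a_f(A\cup S)=a_h(S)$, so we may assume that $f=h$, that $A=\emptyset$, and that all $a=|f|$ variables are active.

Let $J=\sum_v|1\rangle\langle0|_v$ and $N=\sum_v|1\rangle\langle1|_v$.
Then $H=J+J^*$ and $[J^*,J]=a-2N$.
Put $\Lambda=PJP$, so that $K=\Lambda+\Lambda^*$ on the range of $P$ and $[N,\Lambda]=\Lambda$.
Deleting a variable from a false set leaves a false set, so $\Lambda^*=J^*P$ and $QHP=QJP$.
Write $\psi=e^{-\ii tK}\ket\emptyset$ and $\nu(t)=\langle\psi,N\psi\rangle$.
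Differentiating twice,
\begin{align*}
\nu''(t)&=-\big\langle\psi,[K,[K,N]]\psi\big\rangle=2\|\Lambda\psi\|^2-2\|\Lambda^*\psi\|^2\\
&=2\left(\|J\psi\|^2-\|QJ\psi\|^2-\|J^*\psi\|^2\right)\\
&=2\left(a-2\nu(t)-\|QH\psi\|^2\right).
\end{align*}
Let $\mu(t)=\sum_S\delta_f(S)|\psi(S)|^2$.
Members of $S$ are not active at $S$, so $\nu\le\mu$.
Together with Lemma \ref{lem: leak}, this gives $\nu''\ge2a-6\mu$.
Since $\nu(0)=\nu'(0)=0$, two integrations by parts show that
\[
2\int_0^1\mu\ \ge\ 2\int_0^1\nu\ =\ \int_0^1(1-t)^2\nu''(t)\,dt\ \ge\ \frac{2a}3-6\int_0^1\mu.
\]
Hence $\E\,\delta_f(S)=\int_0^1\mu\ge a/12$.
\end{proof}

We will run this evolution for many formulas at once.
Some of them may overlap or be too large, and they must not spoil the others.
The following definition is designed for that purpose.

A \emph{joint oracle} has a set $I$ of at most $n$ \emph{ports}.
It is a quantum channel acting on one query qubit for each $v\in V$ and one answer qubit for each $p\in I$.
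The set $V\cup I$ is partitioned into \emph{cells}, which are hidden from the algorithm, and the oracle is a tensor product of one channel for each cell.
A port $p$ \emph{carries} the formula $f$ if its cell is $\{p\}\cup\var(f)$ and the channel on that cell is a query to $f$.
We assume nothing about the channels on the other cells.

An ordinary query to $f$ is a joint oracle with one port.
If we flip all query qubits before and after each call, and flip all answer qubits, we get the \emph{dual oracle}.
It has the same cells, and a port that carried $f$ now carries $f^*$.

Sets $T_p\subseteq V$, one for each port, \emph{respect the cells} if each $T_p$ lies in the cell of $p$.
We give every vertex and every port a private workspace, and we call a procedure \emph{local} if each of its operations acts within one cell.
Given its classical inputs, a local procedure started from a product state runs independently in different cells.
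Operations on a single vertex or a single port are always local.
If the $T_p$ are disjoint and respect the cells, then port $p$ may also operate on the qubits of $T_p$.
A port that carries a formula can sit out a call by holding its answer qubit in the state $\ket+$.

To \emph{implement} a channel will mean to do so within $n^{-c}$ in diamond norm, for any prescribed constant $c$.
Our algorithms make polynomially many calls to their subroutines, so we analyze them with the ideal channels and add up the errors and failure probabilities afterwards.
All query bounds hold in the worst case.

\begin{lemma}\label{lem: simulate}
Suppose we are given a joint oracle, a set $A\subseteq V$, a time $t\in[0,2]$ and a size bound $s$, and that each port is set to \emph{on} or \emph{off}.
There is a local procedure, making $O(\sqrt s\log^7n)$ queries, in which the setting of a port affects only the gates on its own answer qubit and workspace, and which has the following property.
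If $p$ carries $f$, with $|f|\le s$ and $f(A)=0$, then on the qubits of $\var(f)\setminus A$ the procedure implements $e^{-\ii tK}$ if $p$ is on and $e^{-\ii tH}$ if $p$ is off.
\end{lemma}
\begin{proof}
Fix such a port.
Let $Z=P-Q$ and $Z(u)=e^{\ii uH}Ze^{-\ii uH}$.
Since $H-K=\frac12(H-ZHZ)=\frac12[H,Z]Z$, the unitary $G(u)=e^{\ii uH}e^{-\ii uK}$ satisfies
\begin{equation}\label{eq: kato}
G'(u)=\tfrac12Z'(u)Z(u)G(u),\qquad G(0)=1.
\end{equation}
This is Kato's transport equation \cite{Kato}.
We will approximate its solution using the values of $Z(u)$ at a few fixed times.

Let $L=\lceil C\log n\rceil$ for a large constant $C$.
We write $\approx$ for equality up to an error of operator norm $(nL)^{O(1)}2^{-L}$, where the exponent is an absolute constant.
Apply Theorem \ref{thm: degree} to $S\mapsto f(A\cup S)$, and let $d=\Theta(L\sqrt s)$ be the bound on the degree.
Let $\tilde Z$ be the diagonal matrix of values of $q$, and put $\tilde Z(u)=e^{\ii uH}\tilde Ze^{-\ii uH}$.
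As $\|H\|\le n$, we have $\tilde Z(u)\approx Z(u)$ and $\tilde Z'(u)\approx Z'(u)$.

The matrix $\tilde Z$ is a linear combination of products of at most $d$ single-qubit operators.
Hence $\tilde Z(u)$ is a trigonometric polynomial in $u$ of degree at most $2d$, and its norm is at most 1.
Bernstein's inequality (see \cite{BE}), applied to $\langle\phi,\tilde Z(u)\phi'\rangle$ for unit vectors $\phi$ and $\phi'$, gives $\|\tilde Z^{(k)}(u)\|\le(2d)^k$.
Set $\tau=1/(2d)$, and let $F$ be the Taylor polynomial of $\tilde Z$ of degree $L$ at 0.
On $[0,\tau]$ we have $\|F-\tilde Z\|\le1/(L+1)!$ and $\|F'-\tilde Z'\|\le2d/L!$, so $F\approx Z$ and $F'\approx Z'$.

For $0\le j\le L$ put $\varphi_j=\frac{(2j+1)\pi}{2L+2}$, and let $u_j=\frac\tau2(1+\cos\varphi_j)$ be the Chebyshev nodes of $[0,\tau]$.
Their Lagrange polynomials are given by
\[
\ell_j\left(\tfrac\tau2(1+\cos\varphi)\right)=\frac1{L+1}\bigg(1+2\sum_{k=1}^L\cos(k\varphi_j)\cos(k\varphi)\bigg).
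\]
Thus $|\ell_j|\le2$ on $[0,\tau]$, and Markov's inequality for polynomials (see \cite{BE}) gives $|\ell_j'|\le4L^2/\tau$.
Define $Y(u)=\sum_j\ell_j(u)Z(u_j)$.
Since $Y-F=\sum_j\ell_j\cdot(Z(u_j)-F(u_j))$, we get $Y\approx Z$ and $Y'\approx Z'$ on $[0,\tau]$.
Moreover, $\frac12Y'(u)Y(u)$ is a linear combination of products $Z(u_j)Z(u_k)$ whose coefficients have absolute sum at most $16L^4/\tau$.

Let $\theta\le\tau/(32L^4)$, and expand the solution $G(\theta)$ of (\ref{eq: kato}) as a series of iterated integrals.
Since $\|Z'(u)\|\le2d+2n2^{-L}\le4d$, its $k$th term has norm at most $2^{-k}/k!$.
Drop the terms with $k>L$ and replace $Z'Z$ by $Y'Y$ in the others.
This yields
\[
G(\theta)\approx\sum_\omega\beta_\omega U_\omega,\qquad\sum_\omega|\beta_\omega|\le e^{1/2}<2.
\]
Here $\omega$ ranges over the words of length at most $2L$ in the letters $0,\dots,L$, and $U_\omega$ is the corresponding product of the $Z(u_j)$.
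The coefficients $\beta_\omega$ do not depend on $f$.

To use Theorem \ref{thm: lcu}, every port keeps its own word register, and we apply $\sum_\omega|\omega\rangle\langle\omega|\otimes U_\omega$ as follows.
Go through the $2L$ positions and, for each position, through all letters $j$.
Each time, set the query qubits of $A$ to 1, apply $e^{-\ii u_j\sigma_v}$ to every $v\in V\setminus A$, call the oracle, and undo the rotations.
During the call, a port holds its answer qubit in $\ket-$ if its word has the letter $j$ in the current position, and in $\ket+$ otherwise.
In the cell of $p$, the effect is $Z(u_j)$ in the first case and the identity in the second.
The rotations are not controlled by any port, so all of this is local.
The inverse is obtained by going through the positions backwards, because $Z(u_j)^2=1$.

We can therefore approximate $G(\theta)$ with $O(L^2)$ queries.
Following it by $e^{-\ii\theta\sigma_v}$ on every $v\in V\setminus A$ gives $e^{-\ii\theta K}$.
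We divide $t$ into $O(dL^4)$ steps of this kind, for a total of $O(\sqrt sL^7)$ queries.
The total error is $(nL)^{O(1)}2^{-L/2}$, which is small enough when $C$ is large.
A port that is off holds $\ket+$ throughout, so only the rotations by $\theta$ survive, and their product is $e^{-\ii tH}$.
\end{proof}

We can now find a maxterm for every port, and also tell which maxterm belongs to which port.

\begin{lemma}\label{lem: maxterm}
Given a joint oracle and a size bound $s$, an algorithm making $O(\sqrt s\log^8n)$ queries outputs pairwise disjoint sets $T_p$ of size at most $s$.
With high probability they respect the cells, and for every port $p$ that carries a formula $f$, either $T_p$ is a maxterm of $f$, or $T_p=\emptyset$ and $|f|>s$.
\end{lemma}
\begin{proof}
Start with $A=\emptyset$ and repeat the following $O(\log n)$ times.
Choose $t\in[0,1]$ uniformly, apply Lemma \ref{lem: simulate} to $\ket\emptyset$ with all ports on, measure, and add the result to $A$.
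Suppose that $p$ carries $f$ and $|f|\le s$.
By Lemma \ref{lem: progress}, $f(A)$ remains 0, and with high probability no variable of $f$ is active after the first half of the rounds.
Blocked variables stay blocked, and free variables stay free until they join $A$.
With high probability all free variables join $A$ during the second half, and then $\var(f)\setminus A$ is a maxterm.

Next, each port $p$ draws a uniformly random label $c_p\in\{0,1\}^L$, where $L$ is a large multiple of $\log n$.
For $k=1,\dots,L$, turn off exactly those ports whose $k$th label bit is 1, apply Lemma \ref{lem: simulate} to $\ket\emptyset$ with $t=\pi/2$, and measure.
In this way every $v\in V\setminus A$ receives a string of $L$ bits.
Let $T_p$ be the set of vertices that received $c_p$.
We replace $T_p$ by $\emptyset$ if $|T_p|>s$ or if another port drew the same label, so the $T_p$ are disjoint.

By locality, the string received by $v$ is independent of the label of any port outside its cell.
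Hence, except with probability at most $2n^22^{-L}$, the labels are distinct and the $T_p$ respect the cells.
This uses nothing about the channels within the cells.
For $p$ and $f$ as above, all of $\var(f)\setminus A$ is blocked.
These qubits stay at 0 when $p$ is on, and they are all flipped to 1 when $p$ is off.
Therefore $T_p=\var(f)\setminus A$.

Finally we check the result, to guard against formulas with $|f|>s$.
Set all query qubits outside $\bigcup_pT_p$ to 1, and let port $p$ control those in $T_p$.
The port checks that $f(V\setminus T_p)=0$, and it uses Grover search to check that $f((V\setminus T_p)\cup\{v\})=1$ for every $v\in T_p$.
All ports do this simultaneously in $O(\sqrt s\log n)$ queries.
A port whose check fails replaces $T_p$ by $\emptyset$.
\end{proof}

A maxterm serves as a row of switches.
If $T$ is a maxterm of $f$ and $B\subseteq T$, let $f[B]$ be the function obtained from $f$ by setting the variables of $T\setminus B$ to 0.
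By (\ref{eq: one}), its minterms are the minterms of $f$ whose unique variable in $T$ lies in $B$.
Consequently
\begin{equation}\label{eq: union}
f[\emptyset]=0\qquad\text{and}\qquad f[B\cup B']=f[B]\vee f[B'].
\end{equation}
If $B$ is nonempty, then $f[B]$ is a formula that depends on every member of $B$, by the minimality of $T$.
We write $f[u]$ for $f[\{u\}]$.

\begin{lemma}\label{lem: split}
Let the sets $T_p$ satisfy the conclusion of Lemma \ref{lem: maxterm}.
Suppose that each port $p$ chooses at most $k$ pairwise disjoint nonempty subsets of $T_p$, called its \emph{blocks}.
With $O(\sqrt k\log n)$ queries we can implement a new joint oracle, whose ports are the blocks, with the following properties.
\begin{enumerate}
\item[(a)] Each new cell lies within an old cell, where a block of $p$ is counted in the old cell of $p$.
\item[(b)] If $p$ carries $f$, then on input $S$ the new oracle adds $f[B](S)$ to the answer qubit of each block $B$ of $p$.
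\item[(c)] Such a block $B$ carries $f[B]$, provided that $\var(f[B])$ is disjoint from $\var(f[B'])$ for every other block $B'$ of $p$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $p$ carry $f$.
By (\ref{eq: union}), the OR of the bits $f[B](S)$ over a family $\mathcal B$ of its blocks is the value of $f$ at $S\setminus(T_p\setminus\bigcup\mathcal B)$.
All ports can make a query of this form in the same call.
Indeed, each vertex outside $\bigcup_pT_p$ copies its bit of $S$ to a query qubit of the old oracle, each port $p$ computes the query bits for $T_p$, and these bits are uncomputed after the call.

Each port now runs the algorithm of Theorem \ref{thm: cgt} coherently, $O(\log n)$ times.
It adds the most frequent output to the answer qubits of its blocks, runs the computation backwards, and discards its workspace.
The backward run uses the same old oracle, which is its own inverse on the cell of any port that carries a formula.
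The whole procedure is local, so it is a tensor product of channels over the old cells.

If $p$ carries $f$, then the circuit on its cell leaves $S$ unchanged and, for each $S$, acts as in (b) up to an inverse polynomial error.
The same error bound therefore holds for superpositions of inputs.
The unitary in (b) splits off a tensor factor on $\{B\}\cup\var(f[B])$ for each block $B$ as in (c).
We take these sets as new cells, together with what remains of each old cell.
\end{proof}

\section{Learning a hypermatching - Proof of Theorem \ref{thm: matching}}

One query to $V$ tells us whether $M$ is empty, so assume that it is not.
Its oracle is then a joint oracle with one port, which carries
\[
f=\bigvee_{e\in M}\ \bigwedge_{v\in e}v,\qquad|f|\le s.
\]

\subsection{Choosing one vertex from each edge}

We apply Lemma \ref{lem: maxterm} and obtain a maxterm $T$ of $f$ in $O(\sqrt s\log^8n)$ queries.
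It contains exactly one vertex from each edge.
For $u\in T$, let $e_u$ be the edge containing $u$.
Then $f[u]$ is the AND of the vertices of $e_u$.

\subsection{Learning the small edges}

Let $U\subseteq T$ and let $r$ be a size bound.
Apply Lemma \ref{lem: split} with the singletons of $U$ as blocks.
The edges are disjoint, so every port $\{u\}$ of the new oracle carries $f[u]$.
In the dual oracle it carries the OR of the vertices of $e_u$, and the only maxterm of this formula is $e_u$ itself.

Now run Lemma \ref{lem: maxterm} on the dual oracle with size bound $r$.
With high probability, port $\{u\}$ outputs $e_u$ if $|e_u|\le r$ and outputs $\emptyset$ otherwise.
The number of OR queries is
\begin{equation}\label{eq: scale}
O\left(\sqrt{|U|}\log n\right)\cdot O\left(\sqrt r\log^8n\right)=O\left(\sqrt{r|U|}\log^9n\right).
\end{equation}

\subsection{Iterate}

Perform the previous step for $r=1,2,4,\dots,s$, each time taking $U$ to be the set of $u\in T$ whose edge is still unknown.
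At stage $r$ these edges are disjoint and each has more than $r/2$ vertices, so $|U|\le2s/r$.
(If this inequality fails, an error has occurred and we stop.)
By (\ref{eq: scale}), each of the $O(\log n)$ stages costs $O(\sqrt s\log^9n)$ queries.
After the last stage every edge is known. \qed

\section{Learning a formula of bounded depth - Proof of Theorem \ref{thm: depth}}

We prove a statement about joint oracles, since this is the form that allows induction on the depth.

\begin{theorem}\label{thm: joint}
Fix $D\ge1$.
Given a joint oracle and a size bound $s$, an algorithm making $O(\sqrt s\log^{6D+2}n)$ queries returns, for each port, either a formula or the word \textsc{large}.
With high probability,
\begin{enumerate}
\item[(i)] every formula returned by a port has all of its variables in the cell of that port, and
\item[(ii)] every port that carries some $f\in\Sigma_D$ returns $f$ if $|f|\le s$, and returns \textsc{large} otherwise.
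\end{enumerate}
There is also such an algorithm with $\Pi_D$ in place of $\Sigma_D$.
\end{theorem}

Theorem \ref{thm: depth} follows, because every formula of depth at most $D$ lies in $\Sigma_{D+1}$.
The statement for $\Pi_D$ follows from the one for $\Sigma_D$ by passing to the dual oracle.
The case $D=1$ is Lemma \ref{lem: maxterm}: the only maxterm of $f\in\Sigma_1$ is $\var(f)$, so port $p$ returns the OR of $T_p$, or \textsc{large} if $T_p$ is empty.
From now on let $D\ge2$, and assume the theorem for $\Pi_{D-1}$.

The \emph{components} $f_1,\dots,f_m$ of $f\in\Sigma_D$ are the children of its root if the root is an OR.
Otherwise $f$ is its own only component.
Each component lies in $\Pi_{D-1}$, and is either a variable or has an AND at its root.
A maxterm $T$ of $f$ is partitioned into the \emph{classes} $C_j=T\cap\var(f_j)$, and $C_j$ is a maxterm of $f_j$.
We have $f[C_j]=f_j$.
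More generally, for nonempty $B\subseteq C_j$ the formula $f[B]$ is a restriction of $f_j$, so it lies in $\Pi_{D-1}$.

For a hypermatching the classes were single vertices.
In general they are unknown, and most of the work lies in finding them.
We will learn $f[u]$ for a few sampled vertices $u$ of a class, and use it to switch off the whole class.

Algorithm \ref{alg: learn} gives the outline.
Here $w=\lceil C\log n\rceil$ for a large constant $C$.
All ports follow the same schedule and share every call to the oracle, whether or not they carry a formula.
A port that \emph{gives up} returns \textsc{large} and chooses no further blocks.
In the analysis we assume that the sets $T_p$ found in the first line satisfy the conclusion of Lemma \ref{lem: maxterm}.

\begin{algorithm}[h]
\caption{FindFormula$(D,s)$, as run by port $p$}
\label{alg: learn}
\textbf{Input}: a joint oracle and a size bound $s$\\
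\textbf{Output}: a formula or \textsc{large}
\begin{algorithmic}[1]
\State Find $T_p$ by Lemma \ref{lem: maxterm}, and give up if it is empty.
\State $U\gets T_p$
\For{$k=s,\ s/2,\ \dots,\ 1$}
\State Form $W$ by sampling each $u\in U$ independently with probability $\min\{1,\frac w{2k}\}$.
\State Learn $f[u]$ for all $u\in W$ by Lemma \ref{lem: batch}.
\State Record the classes that meet $W$ by Lemma \ref{lem: classes}, and remove them from $U$.
\EndFor
\State Learn $f[B]$ for every recorded class $B$ by Lemma \ref{lem: batch}.
\State Return the OR of these if it is a formula of size at most $s$, and give up otherwise.
\end{algorithmic}
\end{algorithm}

\subsection{Learning a few blocks from each class}

Call the blocks chosen by $p$ \emph{sparse} if $p$ carries a formula $f\in\Sigma_D$, every block lies within a class, and every class contains at most $w$ blocks.

\begin{lemma}\label{lem: batch}
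Suppose that each port $p$ chooses pairwise disjoint nonempty blocks in $T_p$.
There is a procedure making $O(\sqrt s\log^{6D+1}n)$ queries in which each port either gives up or obtains a formula for each of its blocks.
With high probability, the variables of these formulas lie in the cell of the port, and every port with sparse blocks either obtains $f[B]$ for each block $B$, or gives up and has $|f|>s$.
\end{lemma}
\begin{proof}
We work in stages $r=1,2,4,\dots,s$.
A block is \emph{open} until it has been assigned a formula.
At the start of stage $r$, any port with more than $2ws/r$ open blocks gives up.

We then perform $O(\log n)$ independent trials.
In a trial, each open block receives one of $10w$ colors uniformly at random.
For each color, we apply Lemma \ref{lem: split} to the blocks of that color, and run the algorithm for $\Pi_{D-1}$ on the resulting oracle with size bound $r$.
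A block that returns the same formula in more than half of the trials is assigned that formula.
A port that still has an open block after the last stage gives up.

The assertion about cells follows from Lemma \ref{lem: split}(a) and from part (i) of the induction hypothesis.
Now consider an open block $B$ of a port with sparse blocks.
In each trial, with probability at least $9/10$, no other block in its class receives its color.
Blocks in other classes give restrictions of other components.
So in this event $B$ carries $f[B]$, by Lemma \ref{lem: split}(c).
It then returns $f[B]$ if $|f[B]|\le r$ and \textsc{large} otherwise.
By the Chernoff bound, with high probability this happens in more than half of the trials.
Thus stage $r$ assigns $f[B]$ to $B$ if $|f[B]|\le r$, and otherwise leaves $B$ open.

It follows that a block open at the start of stage $r$ has $|f[B]|>r/2$.
Sparseness gives
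\[
\sum_B|f[B]|\le w\sum_j|f_j|=w|f|,
\]
so at most $2w|f|/r$ blocks are open at that time.
Hence the port gives up at the start of a stage only if $|f|>s$.
A block left open after the last stage also shows that $|f|>s$.

One run of the algorithm for $\Pi_{D-1}$ costs
\[
O\left(\sqrt{ws/r}\,\log n\right)\cdot O\left(\sqrt r\log^{6D-4}n\right)=O\left(\sqrt s\log^{6D-5/2}n\right)
\]
queries to the original oracle.
The stages, trials and colors together account for $O(\log^3n)$ runs.
\end{proof}

\subsection{Learning the classes of the sampled vertices}

\begin{lemma}\label{lem: classes}
Suppose that each port $p$ has sets $W\subseteq U\subseteq T_p$ and, for each $u\in W$, a formula whose variables lie in the cell of $p$.
With $O(\sqrt s\log^2n)$ queries, each port can record pairwise disjoint nonempty subsets of $U$ so that the following holds with high probability.
If $p$ carries $f\in\Sigma_D$, its set $U$ is a union of classes, and its formulas are the $f[u]$, then it records exactly the classes that meet $W$.
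\end{lemma}
\begin{proof}
Consider such a port, and put $R_u=\var(f[u])\setminus\{u\}$ for $u\in W$.
Let $u\in C_j$.
If $f_j$ is a variable, then $R_u=\emptyset$ and $C_j=\{u\}$.
Otherwise we can write $f_j=g\wedge h$, where $g$ is the child of which $C_j$ is a maxterm and $h$ is the AND of the other children.
Then
\begin{equation}\label{eq: factor}
f[v]=g[v]\wedge h\quad\text{for all }v\in C_j,\qquad\text{and so}\qquad\emptyset\ne\var(h)\subseteq R_u\subseteq\var(f_j).
\end{equation}

The port first records $\{u\}$ for every $u\in W$ with $R_u=\emptyset$.
By (\ref{eq: factor}), two of the remaining vertices $u,u'\in W$ lie in the same class if and only if $R_u\cap R_{u'}\ne\emptyset$.
The port chooses a maximal list $u_1,\dots,u_q$ of them with pairwise disjoint sets $R_{u_a}$.
This list has one representative from each remaining class that meets $W$.

For $1\le b\le\lceil\log_2(n+1)\rceil$, let $S_b$ be obtained from $V$ by deleting $R_{u_a}$ for every $a$ whose $b$th binary digit is 1.
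If $v$ is in the class of one of these $u_a$, then $f[v](S_b)=0$, since all variables of the factor $h$ in (\ref{eq: factor}) have been deleted.
For any other $v\in U$, the set $S_b$ contains all variables of the component of $v$, so $f[v](S_b)=1$.
The bits $1-f[v](S_b)$ therefore spell out $a$ if $v$ is in the class of $u_a$, and they are all 0 if there is no such $a$.
For each $a$, the port records the set of not yet recorded vertices of $U$ that spell out $a$, if this set is nonempty.

The other ports follow the same rules with whatever formulas they have.
For each $b$ we make one call to the oracle of Lemma \ref{lem: split}, with the singletons of each port's $U$ as blocks, on the intersection of the sets $S_b$ of all ports.
Every port deletes vertices only from its own cell, so on $\var(f)$ this intersection agrees with the set $S_b$ of $p$.
Since $|U|\le s$, each call costs $O(\sqrt s\log n)$ queries.
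\end{proof}

\subsection{Iterate}

We can now analyze Algorithm \ref{alg: learn}.
It uses Lemma \ref{lem: maxterm} once, and Lemmas \ref{lem: batch} and \ref{lem: classes} $O(\log n)$ times each, so it makes $O(\sqrt s\log^{6D+2}n)$ queries.
Every formula it returns is an OR of formulas obtained from Lemma \ref{lem: batch}, which proves (i).

For (ii), let $p$ carry $f\in\Sigma_D$.
We claim that, unless $p$ has given up, at the start of the iteration with parameter $k$ every recorded set is a class, and $U$ is the union of the other classes, each of which has size at most $k$.
This holds for $k=s$ because $|T_p|\le s$.

Assume the claim for $k$.
A class in $U$ has at most $w/2$ sampled vertices in expectation, so it has more than $w$ with probability at most $e^{-w/6}$.
A class of size greater than $k/2$ has no sampled vertex with probability at most $e^{-w/4}$.
With high probability neither event occurs for any class.
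The singletons of $W$ are then sparse, so Lemma \ref{lem: batch} supplies the formulas $f[u]$, unless $|f|>s$ and $p$ gives up.
Lemma \ref{lem: classes} now removes whole classes from $U$, including all those of size greater than $k/2$.
This proves the claim for $k/2$.

After the iteration with $k=1$, all classes have been recorded.
The classes themselves form a sparse family of blocks, so the last application of Lemma \ref{lem: batch} supplies every component $f[C_j]=f_j$.
Their OR is $f$.
At every step, $p$ gives up only if $|f|>s$, and the last line ensures that it does give up in that case.
This proves (ii), and with it Theorems \ref{thm: joint} and \ref{thm: depth}. \qed

\begin{remark}
The size bound need not be known in advance.
By (ii), we may try $s=1,2,4,\dots$ until the answer is no longer \textsc{large}.
With high probability this uses $\tilde O(\sqrt{|f|})$ queries in total.
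\end{remark}

\section{Lower bounds - Proof of Theorem \ref{thm: lower}}

\subsection{Edges of a given size}

Let $n=mr$ with $m,r\ge2$, and consider all partitions of $V$ into $m$ edges of size $r$.
For each pair of vertices $u,v$ in different edges of $M$, join $M$ to the hypermatching obtained by exchanging $u$ and $v$.
This defines a loopless multigraph that is regular of degree $n(n-r)/2\ge n^2/4$.

If $S$ contains an edge $e$ of $M$, then an exchange that changes the answer must involve a vertex of $e$.
So we may take $\ell_1=rn$.
If $S$ contains no edge of $M$, then an exchange that changes the answer must involve a vertex $u$ with $e\setminus S=\{u\}$ for some $e\in M$.
There are at most $m$ such vertices, so we may take $\ell_0=mn$.
Theorem \ref{thm: adversary} gives the bound $\Omega(n^2/\sqrt{rmn^2})=\Omega(\sqrt n)$.

\subsection{Formulas of large depth}

Let $t=\lfloor D/4\rfloor$ and $m=\lfloor n/(4t)\rfloor$.
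Define a chain $g_1$ on $4t$ variables by
\[
g_k=x_k\vee\big(c_k\wedge(y_k\vee(c_k'\wedge g_{k+1}))\big)\quad(1\le k\le t),\qquad g_{t+1}=1.
\]
Take the OR of $m$ disjoint copies of $g_1$, which has depth $4t-1\le D$.
In each copy and for each $k$ we may exchange $x_k$ with $y_k$.
The resulting $2^{mt}$ functions are distinct.
To see this, pick a copy in which two of the patterns differ, let $k$ be the first level at which they do, and set the other copies to 0.
The patterns then disagree when $x_j=y_j=0$ and $c_j=c_j'=1$ for $j<k$, and $x_k=1$, $y_k=c_k=0$.
Joining patterns that differ by one exchange gives a regular graph of degree $mt$.

Fix an input, and evaluate a chain from the outside in until its value is determined.
An exchange at level $k$ can matter only if the evaluation reaches that level and $x_k\ne y_k$.
In that case one of the two variables is 1, and the evaluation stops at level $k$.
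So at most one exchange changes the value of each chain, and we may take $\ell_0=m$.
If the formula is true, an exchange that makes it false must change its first true chain, so we may take $\ell_1=1$.
Theorem \ref{thm: adversary} gives the bound $\Omega(t\sqrt m)=\Omega(\sqrt{nD})$. \qed

\section{Concluding remarks}

We have not tried to optimize the logarithmic factors, and for ordinary matchings Theorem \ref{thm: FH} has fewer of them than Theorem \ref{thm: matching}.
The more serious gap is in the dependence on the depth.
Our algorithm loses a power of $\log n$ at every level, while the lower bound grows only like $\sqrt D$.
Is the true complexity $\tilde\Theta(\sqrt{nD})$?
A first test case is a complete binary AND-OR tree whose $n$ leaves are labeled in an unknown order.

The example of maximum degree two in the introduction mixes edges of very different sizes.
It leaves open whether a \emph{uniform} hypergraph of bounded degree can be learned in $\tilde O(\sqrt n)$ queries, whatever the size of its edges.
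Theorem \ref{thm: FH} gives this for edges of size two, and Theorem \ref{thm: matching} gives it for degree one.
In between, property (\ref{eq: one}) fails, and a maxterm no longer separates the edges.
Is there another way to switch them on and off?

\end{document}
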